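# Sharp Area and Tube Bounds for Center-outward Quantile Contours under Two-sided Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate stochastic dominance based on center-outward quantiles is defined through integrals over quantile contours and regions. Without smoothness of the density, a contour is only a Hölder image of a sphere, and it is unclear how large it can be. We answer this question for densities on $\mathbb R^d$, $d\ge2$, that are locally bounded away from zero and infinity, and for levels in a compact subinterval of $(0,1)$. First, the surface area of the contour is an exponentially integrable function of the level. Second, at every level, the $r$-neighborhood of the contour has volume at most $Cr\log(1/r)$. Both orders are attained in every dimension, by densities arbitrarily close in ratio to a smooth one. Consequently, an error of size $r$ in the observations changes the coverage of a quantile region by $O(r\log(1/r))$, however small the Hölder exponent of the transport map is. The upper bounds follow from a Carleson measure estimate for strictly convex solutions of the Monge–Ampère equation with measurable right-hand side between two positive constants.

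## 1 Introduction

### 1.1 Background and Motivation

Let $\mathbf X$ have distribution $\mathrm P$ and density $f$ on $\mathbb R^d$. Its center-outward quantile function (Chernozhukov et al., 2017; Hallin et al., 2021) produces nested regions $\mathbb C(p)$ of probability $p$, bounded by contours $\mathtt C(p)$. Ma, Liu and Zhuang (2025) order distributions by the contribution functions
$$
\mathrm M(p)=\frac{\int_{\mathtt C(p)}\rho f\,d\mathcal H^{d-1}}{\int_{\mathtt C(p)} f\,d\mathcal H^{d-1}},\qquad \mathbb M(p)=\int_{\mathbb C(p)}\rho f\,dx, \tag{1}
$$
where $\rho$ is a weight such as the Euclidean norm and $\mathcal H^{d-1}$ is Hausdorff measure. For inference, they replace the regions by entropic approximations.

This construction raises two questions. How large is the area of a contour, on which the first integral rests? And how much probability lies near a contour? The second quantity governs the effect of any perturbation on a region. On the real line, a contour consists of two points and both answers are immediate. In $\mathbb R^d$, it is a level set of the length of the gradient of a solution to a Monge–Ampère equation.

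**Example 1.1 (Rounded data).** Ma, Liu and Zhuang consider a bivariate normal vector whose first coordinate is stretched by a factor $t$ when it is positive. Its density jumps by a factor $t$ across a line, so the regularity theory for smooth densities does not apply there. Suppose that the observations are recorded with precision $r$. The general theory bounds the probability that rounding moves an observation across $\mathtt C(p)$ by $Cr^\alpha$, with an unspecified $\alpha>0$ depending on $t$. Corollary 2 below gives $Cr\log(1/r)$.

### 1.2 Existing Results

Three kinds of results bear on these questions.

(i) **Hölder regularity.** For densities locally bounded away from zero and infinity, Figalli (2018) proved that the quantile function is a homeomorphism away from the origin. The theory of Caffarelli (1990, 1991) then gives the tube bound $Cr^\alpha$. For Hölder continuous densities, the contours are $C^1$ hypersurfaces. Wang and Li (2026) analyze the origin and the case of convex supports.

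(ii) **Sobolev regularity.** The transport map belongs to $W^{1,1+\epsilon}_{\rm loc}$ (De Philippis and Figalli, 2013; De Philippis, Figalli and Savin, 2013; Schmidt, 2013). By the coarea formula, the area of $\mathtt C(p)$ belongs to $L^{1+\epsilon}_{\rm loc}(dp)$. The examples of Wang (1995) show that the Hölder and Sobolev exponents degenerate as the ratio of the density bounds grows. Better bounds on contours therefore cannot come from improving these exponents.

(iii) **Related geometric sets.** Shadow boundaries of convex bodies are locally level sets of a directional derivative. They have finite measure for almost every direction (Steenaerts, 1985), but typically infinite measure in the sense of category (Gruber and Sorger, 1989). Mooney (2015) and Chen et al. (2026) bound the size of singular sets of Monge–Ampère solutions and transport maps. Our contours lie where the potential is $C^1$ and strictly convex, so those bounds do not apply to them.

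### 1.3 Our Contributions

Assume only that $f$ is locally bounded away from zero and infinity, and let $0<p_0<p_1<1$. We prove that
$$
\int_{p_0}^{p_1}\exp\{c\,\mathcal H^{d-1}(\mathtt C(p))\}\,dp<\infty,\qquad
\sup_{p_0\le p\le p_1}\Pr\{\operatorname{dist}(\mathbf X,\mathtt C(p))\le r\}\le Cr\log(1/r)
$$
for $r\le1/2$. Thus $L^{1+\epsilon}$ improves to exponential integrability, and $r^\alpha$ improves to $r\log(1/r)$. The density bounds affect only the constants. One construction shows that neither order can be improved. To our knowledge, both bounds are new even in the plane.

The proof follows the radial rank along straight lines. If the transport map were affine, this rank would be convex on each line and would have no bumps. We show that bumps are controlled by a $2\times2$ minor of the Hessian of the potential. An integration by parts of Chern–Levine–Nirenberg (1969) type bounds the integral of this minor over a quantile shell by the width of the shell. It follows that the bumps, indexed by level and height, form a Carleson measure. Both upper bounds are consequences of this fact.

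Section 2 states the results for quantile contours. Section 3 gives the underlying Monge–Ampère estimates, and Section 4 concludes. Appendix A collects preliminaries and Appendix B contains the proofs.

## 2 Quantile Contours in $\mathbb R^d$ ($d\ge2$)

### 2.1 Preliminary: center-outward quantile function

Write $B_s$ for the open ball of radius $s$ about the origin and $|Z|$ for the Lebesgue measure of a set $Z$. Put $Z^{(r)}=\{x:\operatorname{dist}(x,Z)\le r\}$. The spherical uniform distribution $\mathrm U_d$ on $B_1$ has density proportional to $|u|^{1-d}$.

The *center-outward quantile function* $\mathbf Q_\pm=\nabla\psi$ is the a.e. unique gradient of a convex function pushing $\mathrm U_d$ to $\mathrm P$ (McCann, 1995). The *distribution function* is $\mathbf F_\pm=\nabla\phi$, where $\phi$ is the conjugate of $\psi$. We set
$$
\mathbb C(p)=\partial\psi(\overline B_p),\qquad \mathtt C(p)=\partial\psi(\partial B_p).
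$$

**Assumption 1.** On every bounded subset of $\mathbb R^d$, the density $f$ lies between two positive constants.

No continuity of $f$ is required.

**Proposition 1** (Figalli, 2018, Theorem 1.1 and its proof). *Under Assumption 1, $\mathbf F_\pm$ is continuous and vanishes exactly on a compact convex null set $K_0$. It is a homeomorphism from $\mathbb R^d\setminus K_0$ onto $B_1\setminus\{0\}$. On each closed ball disjoint from $K_0$, the function $\phi$ is strictly convex and $|\nabla\phi(Z)|$ is comparable to $|Z|$ for all Borel subsets $Z$.*

In particular, $\mathtt C(p)=\{|\mathbf F_\pm|=p\}$ is the boundary of $\mathbb C(p)=\{|\mathbf F_\pm|\le p\}$.

### 2.2 Area and tube bounds

**Theorem 1.** *Let Assumption 1 hold and let $0<p_0<p_1<1$. There are $c,C>0$, depending on $\mathrm P,p_0,p_1$, such that*

*(i) $\displaystyle\int_{p_0}^{p_1}\exp\{c\,\mathcal H^{d-1}(\mathtt C(p))\}\,dp\le C$;*

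*(ii) $|\mathtt C(p)^{(r)}|\le Cr\log(1/r)$ for every $p\in[p_0,p_1]$ and $0<r\le1/2$.*

Both statements are optimal, even for small perturbations of a smooth density.

**Theorem 2.** *For every $d\ge2$ and $p\in(0,1)$, there is a smooth, positive, spherically symmetric density $f_0$ with the following property. For every $\eta\in(0,1)$, there are a density $f$ with $|f/f_0-1|\le\eta$ and a constant $c>0$ such that the contours of $f$ satisfy*

*(i) $\mathcal H^{d-1}(\mathtt C(p))=\infty$, and $\mathcal H^{d-1}(\mathtt C(q))\ge c\log(1/|q-p|)$ for all $q\neq p$ near $p$;*

*(ii) $|\mathtt C(p)^{(r)}|\ge cr\log(1/r)$ for all small $r$.*

For this density, the integral in Theorem 1(i) over an interval around $p$ diverges once the constant in the exponent is large.

**Remark 1.** The proof of Theorem 1 is local. It also covers a density on an open convex set $\mathcal X$, between positive constants on bounded parts of $\mathcal X$, provided $\mathbf F_\pm:\mathcal X\to B_1$ is a homeomorphism. By Wang and Li (2026, Theorem 1.4), this holds whenever the median lies in $\mathcal X$, and always when $d\le3$.

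### 2.3 Contribution functions and coverage

The coarea formula for continuous Sobolev functions (Malý, Swanson and Ziemer, 2003) shows that, for continuous $\rho$, the ratio $\mathrm M(p)$ in (1) is defined for almost every $p$. Theorem 1 adds an exponential bound on the set of levels where its integrals are large. Theorem 2 shows that the ratio can be $\infty/\infty$ at a given level. Under Assumption 1, first-order dominance should therefore be read as an inequality for almost every $p$.

**Corollary 1.** *In the setting of Theorem 1, every Borel set $I\subset[p_0,p_1]$ of positive measure satisfies*
$$
\int_{\{|\mathbf F_\pm|\in I\}}\big|\nabla|\mathbf F_\pm|\big|\,dx=\int_I\mathcal H^{d-1}(\mathtt C(p))\,dp\le C|I|\log(e/|I|).
$$

The next result holds at every level.

**Corollary 2.** *In the setting of Theorem 1, the following bounds hold uniformly in $p\in[p_0,p_1]$ and $0<r\le1/2$.*

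*(i) If $\mathbf X\sim\mathrm P$ and $|\mathbf X'-\mathbf X|\le r$ almost surely, with arbitrary dependence, then*
$$
|\Pr\{\mathbf X'\in\mathbb C(p)\}-p|\le Cr\log(1/r).
$$
*This order is attained for the distribution in Theorem 2.*

*(ii) Let $\widehat\psi:B_1\to\mathbb R$ be convex, and suppose that $|x-\mathbf Q_\pm(u)|\le r$ whenever $|u|=p$ and $x\in\partial\widehat\psi(u)$. Then $\widehat{\mathbb C}(p)=\partial\widehat\psi(\overline B_p)$ satisfies*
$$
\mathrm P\big(\widehat{\mathbb C}(p)\,\triangle\,\mathbb C(p)\big)\le Cr\log(1/r).
$$
*Hence $\big|\int_{\widehat{\mathbb C}(p)}\rho f\,dx-\mathbb M(p)\big|\le C_\rho\, r\log(1/r)$ for locally bounded Borel $\rho$.*

Part (ii) applies to entropic quantile functions and to cyclically monotone interpolations of empirical quantiles, since both come from convex potentials.

**Remark 2.** Ma, Liu and Zhuang estimate $\mathrm M(p)$ by averaging over rings of grid points. That average targets $\mathbb E[\rho(\mathbf X)\mid|\mathbf F_\pm(\mathbf X)|=p]$. For smooth $f$, this is the ratio in (1) with $f$ replaced by $f/|\nabla|\mathbf F_\pm||$, so the two need not agree. The discussion before Corollary 1 concerns (1) as defined. Corollary 2 does not depend on this distinction.

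## 3 Level Sets for the Monge–Ampère Equation

### 3.1 A local theorem

**Assumption 2.** The set $\Omega\subset\mathbb R^d$ is an open ball. The function $\phi\in C^1(\Omega)$ is strictly convex, and
$$
\lambda|Z|\le|\nabla\phi(Z)|\le\Lambda|Z|\quad\text{for all Borel }Z\subset\Omega,
$$
where $0<\lambda\le\Lambda<\infty$. The function $k$ is a convex polynomial of degree at most two, with $\nabla k\ne0$ on $\nabla\phi(\Omega)$.

Fix a compact set $K\subset\Omega$ and write
$$
h=k\circ\nabla\phi,\qquad \Gamma_q=K\cap\{h=q\}.
$$
The choice $k(u)=|u|^2$ gives quantile contours. A linear $k$ gives the level sets of a directional derivative of $\phi$.

**Theorem 3.** *Under Assumption 2, there are $c,C>0$ such that*
$$
\int_{h(K)}\exp\{c\,\mathcal H^{d-1}(\Gamma_q)\}\,dq\le C,\qquad \sup_q|\Gamma_q^{(r)}|\le Cr\log(1/r)\quad(0<r\le1/2).
$$

### 3.2 Excursions along lines

Fix an open ball $D$ with $K\subset D\Subset\Omega$.

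**Definition 1.** An *excursion at level $q$* is a nondegenerate compact segment $J\subset D$ such that $h=q$ at its endpoints and $h>q$ between them. Its *height* is $\max_Jh-q$. The *excursion measure* $\nu$ on $\mathbb R\times(0,\infty)$ is
$$
\nu(\Sigma)=\sum_e\int_{e^\perp}\int_{\mathbb R}\#\{\text{excursions }J\subset y+\mathbb Re\text{ at level }q:\ (q,\text{height of }J)\in\Sigma\}\,dq\,dy,
$$
where $e$ ranges over the $d$ coordinate directions.

The count is measurable. Indeed, the endpoints and height of the component of $\{h>q\}\cap(x+\mathbb Re)\cap D$ containing $x$ are Borel functions of $(x,q)$.

The main estimate says that $\nu$ is a Carleson measure.

**Proposition 2.** *Under Assumption 2, $\nu$ is finite, and $\nu(I\times(0,|I|])\le C|I|$ for every bounded interval $I$.*

For $\tau\ge0$, define
$$
\mathcal N_\tau(q)=\int\frac{\mathbf 1\{|q'-q|\le\delta,\ \delta\ge\tau\}}{\delta}\,d\nu(q',\delta).
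$$
This is an averaged count of the excursions of height at least $\tau$ that start near level $q$. It controls the size of the whole level set.

**Proposition 3.** *Under Assumption 2, there are $c,C,r_0>0$ such that*
$$
|\Gamma_q^{(r)}|\le Cr\{1+\mathcal N_{cr^2}(q)\}\quad\text{for all }q\in\mathbb R,\ 0<r\le r_0 .
$$

## 4 Conclusion

Two-sided local bounds on the density force center-outward contours to have exponentially integrable area and tubes of volume $O(r\log(1/r))$, at levels away from $0$ and $1$. Both orders are optimal. The results quantify the surface integrals in center-outward stochastic dominance and give the worst-case sensitivity of coverage to bounded errors in the observations. They do not address extreme levels or the limiting distribution of dominance tests.

## Appendix A: Preliminaries

Assumption 2 is in force here and in the proofs of Propositions 2 and 3 and Theorem 3. Fix an open ball $D'$ with $D\Subset D'\Subset\Omega$. Constants may depend on $\phi,k,K,D,D'$, but never on a level or a scale.

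### A.1 Sections

The section with center $x$ and height $t$ is
$$
S(x,t)=\{y\in\Omega:\phi(y)<\phi(x)+\langle\nabla\phi(x),y-x\rangle+t\}.
$$
Sections and ellipsoids are always dilated about their centers. We use the following known facts, valid for $x,x'\in D'$ and all sufficiently small $t$. See Caffarelli (1990, 1991), Gutiérrez and Huang (2000), De Philippis and Figalli (2013, Theorem 1.1 and Proposition 2.1), and Figalli (2017, Chapter 4).

- **(F1)** $S(x,t)\Subset\Omega$, $|S(x,t)|\asymp t^{d/2}$, and the diameter tends to zero with $t$, uniformly in $x$. Some open ellipsoid $E$ centered at $x$ satisfies $E\subset S(x,t)\subset CE$.
- **(F2)** $\frac12S(x,t)\subset S(x,t/2)\subset\beta S(x,t)$ for a constant $\beta<1$.
- **(F3)** If $S(x,t)$ meets $S(x',t)$, then $S(x',t)\subset S(x,\theta t)$, for a constant $\theta>1$.
- **(F4)** After affine normalization of a section, the gradient has bounded $C^\alpha$ norm on the section of half the height. The exponent and the bound depend only on $d,\lambda,\Lambda$.
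- **(F5)** $\phi\in W^{2,1}_{\rm loc}(\Omega)$, and $\lambda\le\det D^2\phi\le\Lambda$ almost everywhere.

### A.2 Cells

For each $x\in D$ and each small dyadic $t$, choose an ellipsoid $E=x+AB_1$ as in (F1), and call it a *cell* of height $t$. Define
$$
\tilde\phi(z)=\frac{\phi(x+Az)-\phi(x)-\langle\nabla\phi(x),Az\rangle}{t},\qquad
\tilde k(w)=k\big(\nabla\phi(x)+tA^{-\top}w\big)-h(x).
$$
Then $\nabla\tilde\phi(0)=0$, $\tilde k(0)=0$, and
$$
\tilde h(z):=h(x+Az)-h(x)=\tilde k(\nabla\tilde\phi(z)).
$$
The *inradius* of $E$ is $r_E=1/\|A^{-1}\|$, and its *amplitude* is $\delta_E=\max_{|w|\le1}|\tilde k(w)|$. Multiplying $A$ on the right by an orthogonal matrix changes none of $E$, $r_E$ and $\delta_E$.

**Lemma 1.** *There are constants $L\ge2$, $C_0\ge1$ and $c_0>0$ such that, for cells of height below a fixed threshold, the following hold.*

*(i) $3LE\subset D'$. On $B_{3L}$ we have $\|\nabla\tilde\phi\|_{C^\alpha}\le C_0$, $\int|D^2\tilde\phi|\le C$, and $|\nabla\tilde\phi(Z)|\asymp|Z|$.*

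*(ii) $\partial_1\tilde\phi(z+e_1/2)-\partial_1\tilde\phi(z)\ge c_0$ whenever both points lie in $B_{3L}$.*

*(iii) Every family of cells has a countable disjoint subfamily $(E_i)$ such that each member of the family lies in some $LE_i$.*

*(iv) $\delta_E\ge cr_E^2$ and $r_E\ge ct^{d/2}$. For all small $s$, every $x\in D$ is the center of a cell with $s\le\delta_E\le Cs$, and of a cell with $s\le r_E\le Cs$.*

*Proof.* (i) By (F1), $|\det A|\asymp t^{d/2}$, which gives the last assertion. By (F2), there is $C_1$ with $4LE\subset S(x,C_1t)\subset S(x,2C_1t)\subset CE$. Thus (F4) gives the Hölder bound. The Hessian bound follows from $|D^2\tilde\phi|\le\Delta\tilde\phi$ and the divergence theorem.

(ii) Put $x'=x+Az$. By (F3), $S(x',C_1t)\subset CE$. A bounded number of applications of (F2) gives $S(x',ct)\subset x'+AB_{1/2}$. Hence $\tilde\phi(z+e_1/2)-\tilde\phi(z)-\frac12\partial_1\tilde\phi(z)\ge c$, and convexity gives the claim.

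(iii) Select a maximal disjoint family of the corresponding sections, treating the dyadic heights in decreasing order. Each section meets a selected one of at least the same height. Now apply (F3) and (F1). This step fixes $L$.

(iv) Convexity gives $\delta_E\ge|\nabla\tilde k(0)|\ge ct/\|A\|\ge ct$. Also $r_E^d\le|\det A|\le Cr_E$. These inequalities prove the first two claims, and they bound both quantities from below at the largest height.

Both quantities tend to zero with $t$. For $\delta_E$, this holds because differentiability of $\phi$ at $x$ gives $t\|A^{-1}\|\to0$. By (F1) and (F2), the matrices $A,A'$ at consecutive heights satisfy $\|A^{-1}A'\|+\|A'^{-1}A\|\le C$. Since $k$ has degree at most two, both quantities change by a bounded factor at each step. Take the last height at which the chosen quantity is at least $s$. ∎

Given a unit vector $e$, choose $A$ so that $Ae_1=R_Ee$, where $R_E=1/|A^{-1}e|$. Write $z=(z_1,z')$ and $w=(w_1,w')$. Lines parallel to $e$ become the lines on which $z'$ is constant, and the measure on these lines transforms as
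$$
dy=|\det A|\,R_E^{-1}\,dz'. \tag{2}
$$
Decompose $\tilde k(w)=\kappa(w_1)+k_\perp(w)$, where $\kappa(s)=\tilde k(s,0)$ is convex, and put
$$
\sigma_E=\max_{|w|\le1}|\nabla_{w'}\tilde k(w)|.
$$
Since $k_\perp$ vanishes on $\{w'=0\}$, equivalence of norms on polynomials of degree at most two gives
$$
|\tilde k|+|\nabla\tilde k|\le C\delta_E,\qquad |k_\perp|+|\nabla k_\perp|\le C\sigma_E\qquad\text{on }\overline B_{C_0}. \tag{3}
$$

## Appendix B: Proofs

We begin with a packing estimate. Its upper bound is a Chern–Levine–Nirenberg argument. Its lower bound uses a set on which the normalized Hessian is nondegenerate, as in De Philippis and Figalli (2013, Lemma 3.3).

**Lemma 2.** *Fix a unit vector $e$, a level $q$ and $\delta>0$. Every disjoint family of cells with $\delta_E\le\delta$ and with centers in $\{|h-q|\le\delta\}$ satisfies*
$$
\sum_E|E|\le C\delta,\qquad \sum_E|E|\,\frac{\sigma_E^2}{R_E^2}\le C\delta .
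$$

*Proof.* By (3), the cells lie in the shell $W=D'\cap\{|h-q|\le C_2\delta\}$ for a constant $C_2$. Since $\nabla k\ne0$ on the compact set $\nabla\phi(\overline{D'})$, we have $|\nabla\phi(W)|\le C\delta$. Hence $|W|\le C\delta$, which proves the first bound.

For the second, write $\phi_e=\partial_e\phi$ and set
$$
T=\phi_{ee}D^2\phi-\nabla\phi_e\otimes\nabla\phi_e,\qquad n=\nabla k(\nabla\phi),\qquad G=\langle Tn,n\rangle .
$$
The matrix $T$ is positive semidefinite by the Cauchy–Schwarz inequality. The number $G$ is the Gram determinant of $e$ and $n$ for the form $D^2\phi$. It suffices to prove
$$
\int_WG\,dx\le C\delta,\qquad \int_EG\,dx\ge c|E|\,\sigma_E^2/R_E^2. \tag{4}
$$

*Upper bound.* Choose a smooth convex $\chi$ with $0\le\chi'\le C\delta$ and with $\chi''\ge1$ on $[q-C_2\delta,q+C_2\delta]$. Suppose first that $\phi$ is smooth. Put
$$
V=\chi'(h)\,n,\qquad N=D^2(\chi\circ k)(\nabla\phi).
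$$
Then $DV=N\,D^2\phi$. Convexity of $k$ gives $N\ge\chi''(h)\,n\otimes n$. In the following divergence the third derivatives cancel:
$$
\operatorname{div}(\phi_{ee}V)-\partial_e\langle V,\nabla\phi_e\rangle
=\phi_{ee}\operatorname{div}V-\langle\partial_eV,\nabla\phi_e\rangle
=\operatorname{tr}(NT)\ge\chi''(h)\,G .
$$
Integrate against a fixed nonnegative $\zeta\in C_c^\infty(\Omega)$ equal to one on $D'$. Since $|V|\le C\delta$, we get
$$
\int\zeta\,\chi''(h)\,G\le C\delta\int_{\operatorname{supp}\zeta}|D^2\phi|.
$$
This computation uses only convexity, so it applies to mollifications of a general $\phi$. Their gradients converge locally uniformly. Their Hessians converge almost everywhere and are locally bounded in $L^1$. Fatou's lemma gives the first inequality in (4).

*Lower bound.* Let $\tilde n=\nabla\tilde k(\nabla\tilde\phi)$. We have $D^2\phi=tA^{-\top}D^2\tilde\phi\,A^{-1}$, $A^{-1}e=e_1/R_E$ and $A^{-1}n=\tilde n/t$. Thus $R_E^2G$ is the Gram determinant of $e_1$ and $\tilde n$ for $D^2\tilde\phi$. If $\mu$ is the least eigenvalue of $D^2\tilde\phi$, then
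$$
R_E^2\,G\ge\mu^2\,\big|(\nabla_{w'}\tilde k)(\nabla\tilde\phi)\big|^2 .
$$
Since $\int_{B_1}|D^2\tilde\phi|\le C$ and $\det D^2\tilde\phi\ge c$, Markov's inequality gives $\mu\ge c$ on three quarters of $B_1$.

Some component of $\nabla_{w'}\tilde k$ is an affine function whose maximum modulus on $\overline B_1$ is at least $\sigma_E/\sqrt d$. The subset of $\overline B_{C_0}$ where its modulus is below $s\sigma_E$ has measure at most $Cs$. By Lemma 1(i), the same holds for its preimage under $\nabla\tilde\phi$. Taking $s$ to be a small constant, we get $R_E^2G\ge c\sigma_E^2$ on half of $B_1$. This proves (4). ∎

**Proof of Proposition 2.** Fix a coordinate direction $e$. By (F5), $\nabla\phi$ is absolutely continuous on almost every line parallel to $e$.

We use the one-dimensional area formula. If $g$ is absolutely continuous, then for almost every $q$ it has a nonzero derivative at every point of $g^{-1}(q)$. Moreover, for every interval $J$,
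$$
\int\#\{s\in J:g(s)=q,\ \pm g'(s)>0\}\,dq=\int_J(g')_\pm\,ds. \tag{5}
$$
At such a level, the derivative is positive at the first endpoint of an excursion and negative at the last. In particular, the total mass of $\nu$ is at most $\sum_e\int_D|\partial_eh|<\infty$. It remains to treat intervals $I$ of small length $\delta$.

We use a small constant $\gamma$ and a large constant $\Theta$, both fixed in Case 2 below. At each point of $D\cap\{h\in I\}$, choose a cell with $\Theta\delta\le\delta_E\le C\Theta\delta$. Extract a disjoint subfamily by Lemma 1(iii). For a selected cell $E$, let $m_E$ be the contribution to $\nu(I\times(0,\delta])$ of the excursions parallel to $e$ whose first endpoint lies in $LE$. We claim that
$$
m_E\le C|E|\,\sigma_E/R_E. \tag{6}
$$
Work in the cylinder $Z=\{|z_1|<L+1,\ |z'|<L\}\subset B_{3L}$. By (2), we must show that the number of these excursions, integrated in $dq\,dz'$, is at most $C\sigma_E$.

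*Case 1: $\sigma_E\ge\gamma\delta_E$.* By (5), (3) and Lemma 1(i), the integrated count is at most
$$
\int_Z|\partial_1\tilde h|\le C\delta_E\le C\sigma_E/\gamma .
$$

*Case 2: $\sigma_E<\gamma\delta_E$.* For small $\gamma$, (3) gives $\max_{[-1,1]}|\kappa|\ge\delta_E/2$. The polynomial $\kappa$ has degree at most two and vanishes at zero. Its oscillation on any subinterval of $[-C_0,C_0]$ of length $c_0$ is therefore at least $c\delta_E$.

By Lemma 1(ii) and (3), $\tilde h$ oscillates by at least $(c-C\gamma)\delta_E$ on each segment of length $1/2$ in $Z$ parallel to $e_1$. Fix $\gamma$ small, and then $\Theta$ large, so that this quantity exceeds $\delta$. The excursions being counted have height at most $\delta$. They therefore have normalized length less than $1/2$ and lie in $Z$.

On each line, $\partial_1\tilde\phi$ is increasing. Since $\kappa$ is convex, $\kappa(\partial_1\tilde\phi)$ is nonincreasing before some point $s_0\in[-L-1,L+1]$ and nondecreasing after it. Every excursion starts before $s_0$ or ends after $s_0$. By (5), its count on this line, integrated over levels, is at most
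$$
\int_{-L-1}^{s_0}(\partial_1\tilde h)_+\,dz_1+\int_{s_0}^{L+1}(\partial_1\tilde h)_-\,dz_1
\le\int_{-L-1}^{L+1}\big|\partial_1\big(k_\perp\circ\nabla\tilde\phi\big)\big|\,dz_1 .
$$
The integral of the right side over $z'$ is at most $C\sigma_E\int_Z|D^2\tilde\phi|\le C\sigma_E$. This proves (6).

Finally, apply Lemma 2 with $C\Theta\delta$ in place of $\delta$:
$$
\sum_Em_E\le C\Big(\sum_E|E|\Big)^{1/2}\Big(\sum_E|E|\,\sigma_E^2/R_E^2\Big)^{1/2}\le C\delta .
$$
Summing over $e$ completes the proof. ∎

**Proof of Proposition 3.** At each point of $\Gamma_q$, choose a cell with $2r\le r_E\le Cr$. For small $r$, these cells lie in $D$, by Lemma 1(iv) and (F1). Lemma 1(iii) gives a disjoint subfamily with
$$
|\Gamma_q^{(r)}|\le L^d\sum_E|E|.
$$
Assign to each cell a coordinate direction $e$ maximizing $|A^{-1}e|$. Then $R_E\asymp r$. Fix $e$, consider the cells assigned to it, and let $\gamma$ be a small constant.

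*Cells with $\sigma_E\ge\gamma\delta_E$.* By Lemma 2, those with $s/2<\delta_E\le s$ have total volume at most $C\min\{s,r^2/s\}$. The sum over dyadic $s$ is at most $Cr$.

*Cells with $\sigma_E<\gamma\delta_E$.* Write $\kappa(s)=\kappa_2s^2+\kappa_1s$, where $\kappa_2\ge0$. Put
$$
m=\max\{\kappa(c_0),\kappa(-c_0)\}=\kappa_2c_0^2+|\kappa_1|c_0 .
$$
For small $\gamma$, (3) and Lemma 1(iv) give $m\ge c\delta_E\ge cr^2$.

By Lemma 1(ii), for each $s\in[-c_0,c_0]$ there is $z_1(s)\in[-1/2,1/2]$, increasing in $s$, with $\partial_1\tilde\phi(z_1(s),0)=s$. If $\gamma$ and $\eta<1/2$ are small constants, then (3) and the Hölder bound give
$$
|\tilde h(z_1(s),z')-\kappa(s)|\le C(\gamma+\eta^\alpha)\delta_E\le m/100\qquad(|z'|\le\eta).
$$
Say that $E$ *marks* the lines with $|z'|\le\eta$. By (2), these lines have measure at least $c|E|/r$. On each marked line, the chord of $E$ has two properties:

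- **(a)** $h-q\ge cr^2$ somewhere on the chord.
- **(b)** The chord contains a point $\xi$ such that either $h(\xi)\le q$, or $h-q\ge4(h(\xi)-q)$ somewhere on the chord on each side of $\xi$.

Property (a) follows by taking $s=c_0$ or $s=-c_0$. For (b), suppose first that $|\kappa_1|c_0>m/4$. At $s=-\operatorname{sgn}(\kappa_1)c_0/8$ we have $\kappa(s)\le m/64-m/32=-m/64$, so $h<q$ at the corresponding point. Otherwise, $\kappa(\pm c_0)\ge m/2$ and $\kappa(0)=0$, and the point corresponding to $s=0$ serves as $\xi$.

Suppose that a line is marked by $N$ cells. Their chords are disjoint, so we may order the points as $\xi_1<\dots<\xi_N$. For $i\le N-2$, let $b$ be the maximum of $h-q$ on $[\xi_i,\xi_{i+2}]\subset D$. This segment contains the middle chord, so $b\ge cr^2$ by (a). By (b), $h-q\le b/4$ at both of its ends.

Hence, for every $q'\in(q+b/4,q+b/2)$, the interior of the segment contains an excursion at level $q'$ of height $\delta=q+b-q'$. It satisfies $|q'-q|\le b/2\le\delta\le3b/4$. The integral of $1/\delta$ over these $q'$ is at least $1/3$. There are at least $(N-2)/2$ such segments with disjoint interiors. Integrating over the lines that meet $D$, and decreasing $c$, we obtain
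$$
\frac cr\sum_{E:\,\sigma_E<\gamma\delta_E}|E|\le\int N(y)\,dy\le C+6\,\mathcal N_{cr^2}(q).
$$
Adding the two classes of cells and summing over $e$ proves the proposition. ∎

**Proof of Theorem 3.** By Proposition 2, the heights in $(s/2,s]$ contribute at most
$$
\frac2s\,\nu\big([q-s,q+s]\times(0,s]\big)\le C
$$
to $\mathcal N_\tau(q)$. All heights are bounded by the oscillation of $h$ on $D$. Thus $\mathcal N_\tau(q)\le C\log(1/\tau)$ for $0<\tau\le1/2$. Proposition 3 now gives the tube bound for $r\le r_0$, and a larger constant covers the remaining $r$.

A maximal $2r$-separated subset of $\Gamma_q$ has at most $Cr^{-d}|\Gamma_q^{(r)}|$ points. Hence
$$
\mathcal H^{d-1}(\Gamma_q)\le C\liminf_{r\to0}|\Gamma_q^{(r)}|/r\le C\{1+\mathcal N_0(q)\}.
$$

It remains to use the exponential integrability of the sweep of a Carleson measure. This is classical (Garnett, 1981, Chapter VI), and we include the argument. Expand $\mathcal N_0(q)^n$ as an integral in $(q_i,\delta_i)_{i\le n}$, and order the heights as $\delta_1\ge\dots\ge\delta_n$. The integrand vanishes unless $|q-q_n|\le\delta_n$ and $|q_{i+1}-q_i|\le2\delta_i$ for all $i<n$. Integration in $q$ gives
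$$
\int\mathcal N_0^n\,dq\le2\,n!\int\prod_{i=1}^{n-1}\frac{\mathbf 1\{|q_{i+1}-q_i|\le2\delta_i,\ \delta_{i+1}\le\delta_i\}}{\delta_i}\,d\nu^{\otimes n}\le n!\,C^n .
$$
In the last step we apply Proposition 2 to the variables with indices $n,n-1,\dots,2$ in turn, and then use that $\nu$ is finite. Summing the exponential series over the bounded set $h(K)$ finishes the proof. ∎

**Proof of Theorem 1.** Cover the compact set $\{p_0\le|\mathbf F_\pm|\le p_1\}$ by finitely many closed balls, each inside an open ball whose closure misses $K_0$. By Proposition 1, Assumption 2 holds on each open ball with $k(u)=|u|^2$. Apply Theorem 3 with $q=p^2$. Summing the tube bounds gives (ii). Hölder's inequality for the finitely many exponentials gives (i). ∎

**Proof of Theorem 2.** We first construct a planar potential by refining an arc of the circle $\{|u|=p\}$. Each refinement changes the tangential derivative of the gradient either multiplicatively or additively. The mechanism is modeled on the random recursions of Kesten (1973), with multipliers of mean one.

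Fix a small $\epsilon>0$, and then a sufficiently short arc, of length $\ell_0$, centered at $(0,p)$. Its equal subdivision into $5^n$ arcs of length $\ell_n=5^{-n}\ell_0$ forms generation $n$.

*Step 1: the inductive structure.* Each arc of generation $n$, with endpoints $u_0,u_5$, will carry a quadratic polynomial $\pi$. Its Hessian $H$ will be positive definite, with $\det H=1$ and $\|H\|\le2^n$. Write $|v|_H=\langle Hv,v\rangle^{1/2}$. The *lens* of the arc is the open set
$$
W=\bigcup_{v\in\text{arc}}\Big\{u:\ |u-v|_H<\tfrac1{10}\min\big(|v-u_0|_H,|v-u_5|_H\big)\Big\}.
$$
We construct $C^{1,1}$ functions $\Psi_n$ such that the lenses of generation $n$ are disjoint and $\Psi_n=\pi$ on each of them. We start from $\Psi_0=\pi=|u|^2/2$.

To *normalize* an arc, apply $H^{1/2}$ and then a similarity taking the endpoints to $(0,0)$ and $(5,0)$. Rescale functions so that $\pi$ has Hessian $\mathrm{Id}$. This preserves Hessian determinants. Parametrize the arc by $s\in[0,5]$, proportionally to its original length. After normalization it is within $C\|H\|\ell_n\le C\ell_0$ of $s\mapsto(s,0)$ in $C^1$.

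*Step 2: one refinement.* Let $u_0,\dots,u_5$ divide the arc equally, and define its *stretch* by
$$
Y=|H(u_5-u_0)|/\ell_n .
$$
Let $J$ be rotation by a right angle. Set $\xi_0=\xi_1=\xi_4=\xi_5=0$ and
$$
(\xi_2,\xi_3)=
\begin{cases}
\frac\epsilon2\big(H(u_4-u_2),\,-H(u_3-u_1)\big),&Y>\epsilon/4,\\[2pt]
\frac\epsilon2\big(J(u_3-u_1),\,0\big),&Y\le\epsilon/4 .
\end{cases}
$$
In both cases,
$$
\langle\xi_2,u_3-u_1\rangle+\langle\xi_3,u_4-u_2\rangle=0. \tag{7}
$$
Viewed as gradients, the $\xi_i$ have size $O(\epsilon)$ after normalization. In the second case this uses $H^{-1/2}J=JH^{1/2}$, which holds because $\det H=1$.

Put $x_i=\nabla\pi(u_i)+\xi_i$. For $0\le i\le4$, there is a unique symmetric matrix $H_i$ with
$$
H_i(u_{i+1}-u_i)=x_{i+1}-x_i,\qquad\det H_i=1 .
$$
Indeed, in a normalized orthonormal frame along $u_{i+1}-u_i$, the first column is prescribed as $(1,0)+O(\epsilon)$, and the determinant fixes the remaining entry. Thus $H_i=\mathrm{Id}+O(\epsilon)$ after normalization, and so $\|H_i\|\le2^{n+1}$. Also $H_0=H_4=H$.

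Let $\pi_0=\pi$. For $1\le i\le4$, let $\pi_i$ have Hessian $H_i$ and the same value and gradient as $\pi_{i-1}$ at $u_i$. Then $\nabla\pi_i(u_i)=x_i$ and $\nabla\pi_i(u_{i+1})=x_{i+1}$, so
$$
\pi_i(u_{i+1})-\pi_i(u_i)=\tfrac12\langle x_i+x_{i+1},u_{i+1}-u_i\rangle .
$$
Summing these identities and using (7) gives $\pi_4=\pi$. Assign $\pi_i$ to the subarc from $u_i$ to $u_{i+1}$, and call its lens $W_i$.

We glue these polynomials in normalized coordinates. Choose a smooth $\chi$ equal to $0$ on $[-1,-1/2]$ and to $1$ on $[1/2,1]$. Choose a smooth $\zeta$ equal to $1$ on $[-0.06,0.06]$ and supported in $[-0.08,0.08]$. Define
$$
\Pi(z)=\zeta(z_2)\sum_{i=1}^4\chi\Big(\frac{\langle z-u_i,e_1\rangle}{|z-u_i|}\Big)(\pi_i-\pi_{i-1})(z).
$$
Each summand is homogeneous of degree two about $u_i$ and smooth elsewhere. Therefore $\Pi\in C^{1,1}$, with first and second derivatives $O(\epsilon)$ on bounded sets. For small $\epsilon$ and $\ell_0$, the following hold.

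- On $\{|z_2|\le0.08\}$, all the factors $\chi$ vanish when $z_1\le0.9$, and all equal one when $z_1\ge4.1$. Since $\pi_4=\pi_0$, the support of $\Pi$ lies in $[0.9,4.1]\times[-0.08,0.08]\subset W$.
- The lens $W_i$ lies in $\{|z_2|<0.06\}$, strictly between the vertical lines through $u_i$ and $u_{i+1}$. On it, the factors $\chi$ with index at most $i$ equal one and the others vanish. So the $W_i$ are disjoint, and $\pi+\Pi=\pi_i$ on $W_i$.
- Each $W_i$ lies in $W$. For $i=0,4$, this follows from $H_i=H$. For the other indices, the balls defining $W_i$ have radius below $0.06$, while the corresponding balls for $W$ have radius above $0.09$.

Adding the function $\Pi$ of every arc of generation $n$ to $\Psi_n$ defines $\Psi_{n+1}$ and completes the induction.

*Step 3: the limit.* On a lens of generation $n$ we have $D^2\Psi_{n+1}=H^{1/2}(\mathrm{Id}+O(\epsilon))H^{1/2}$, and elsewhere nothing changes. Every $H$ has determinant exactly one, so the errors in the determinant do not accumulate. Almost everywhere,
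$$
2^{-n}\mathrm{Id}\le D^2\Psi_n\le2^n\mathrm{Id},\qquad|\det D^2\Psi_n-1|\le C\epsilon,\qquad|\nabla\Psi_{n+1}-\nabla\Psi_n|\le C\epsilon\,\ell_0(2/5)^n .
$$
Thus $\Psi_n$ converges in $C^1$ to a convex function $\Psi$, equal to $|u|^2/2$ outside the first lens. For every $n$,
$$
2^{-n}|u-v|-C(2/5)^n\le|\nabla\Psi(u)-\nabla\Psi(v)|\le2^n|u-v|+C(2/5)^n .
$$
Since $2/5<1/2$, optimizing in $n$ gives $a,a'>0$ such that, on bounded sets,
$$
c|u-v|^{a'}\le|\nabla\Psi(u)-\nabla\Psi(v)|\le C|u-v|^{a}. \tag{8}
$$

*Step 4: growth of length.* Later refinements do not change the gradient at the endpoints of generation $n$. Their images under $\nabla\Psi$ therefore form a polygon of length $\mathcal L_n=\ell_0\,\mathbb EY_n$, where $Y_n$ is the stretch of a uniformly chosen arc of generation $n$.

For one arc, put $V=H(u_5-u_0)/\ell_n$. Up to errors of size $\theta_n=C(2/5)^n$, the five vectors $(x_{i+1}-x_i)/\ell_{n+1}$ are
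$$
\begin{array}{ll}
V,\ (1+\epsilon)V,\ (1-2\epsilon)V,\ (1+\epsilon)V,\ V&\text{if }Y>\epsilon/4,\\[2pt]
V,\ V+\epsilon\omega,\ V-\epsilon\omega,\ V,\ V&\text{if }Y\le\epsilon/4,
\end{array}
$$
where $\omega$ is a unit vector. Let $b_n=\Pr(Y_n\le\epsilon/4)$. In the first case, strict concavity reduces the mean square root of the stretch by at least $c\epsilon^2\sqrt Y$. In the second, that mean increases by at most $\sqrt\epsilon$. Including the errors,
$$
\mathbb E\sqrt{Y_{n+1}}\le\mathbb E\sqrt{Y_n}-c\epsilon^{5/2}(1-b_n)+\sqrt\epsilon\,b_n+\sqrt{\theta_n}.
$$
The left side is nonnegative, so summation gives $\sum_{j<n}b_j\ge c_\epsilon n-C_\epsilon$.

The mean stretch of the five subarcs is always at least $Y$, by the triangle inequality. In the second case it is at least
$$
\tfrac35Y+\tfrac25(\epsilon-Y)-\theta_n\ge Y+\epsilon/5-\theta_n .
$$
Hence $\mathbb EY_{n+1}\ge\mathbb EY_n+\epsilon b_n/5-\theta_n$. With a constant $c>0$ depending on $\epsilon$ and $\ell_0$, it follows that
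$$
\mathcal L_n\ge cn\quad\text{for all large }n. \tag{9}
$$

Let $\gamma_q$ be the image under $\nabla\Psi$ of the initial arc dilated by $q/p$ about the origin. By (8), it is a simple arc, and
$$
\mathcal H^1(\gamma_q)\ge\mathcal L_n-C5^n|q-p|^a .
$$
Thus $\mathcal H^1(\gamma_p)=\infty$. For $q\ne p$ near $p$, take the largest $n$ with $5^n|q-p|^a\le1$. Then (9) gives $\mathcal H^1(\gamma_q)\ge c\log(1/|q-p|)$.

By (8), for small $r$ we may also choose $n\asymp\log(1/r)$ so that the images of nonadjacent arcs of generation $n$ are more than $2r$ apart. The $r$-neighborhood of each image has area at least $2r$ times the distance between its endpoints. No point lies in more than two of these neighborhoods. Therefore
$$
|\gamma_p^{(r)}|\ge r\mathcal L_n\ge cr\log(1/r).
$$

*Step 5: the distribution.* Choose a smooth, positive, spherically symmetric density $f_0$ that gives mass $p$ to $B_p$ and equals the density of $\mathrm U_d$ on an open annulus $\mathcal A$ around $\partial B_p$. Its quantile potential $\psi_0$ may be taken equal to $|u|^2/2$ on $\mathcal A$. With $\ell_0$ small and $u=(u_1,u')$, define
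$$
\psi(u)=\psi_0(u)+\Psi(u_1,|u'|)-|u|^2/2 .
$$
The perturbation has compact support in $\mathcal A\cap\{|u'|>p/2\}$.

If $\Psi$ is replaced by $\Psi_n$, the Hessian there has the eigenvalues of $D^2\Psi_n$, together with $d-2$ copies of $\partial_2\Psi_n/|u'|=1+O(\epsilon)$. Hence $\psi$ is convex. By weak continuity of Monge–Ampère measures, its Monge–Ampère measure has density $1+O(\epsilon)$ on $\mathcal A$.

By (8), $\psi$ is strictly convex. It is $C^1$, and its gradient diverges at $\partial B_1$. So $\nabla\psi$ is a homeomorphism from $B_1$ onto $\mathbb R^d$. It agrees with $\nabla\psi_0$ outside $\mathcal A$, and therefore maps $\mathcal A$ onto itself, moving points by $O(\epsilon)$.

It follows that $(\nabla\psi)_\#\mathrm U_d$ has a density $f$ with $f/f_0=1+O(\epsilon)$. Choose $\epsilon$ so that this error is at most $\eta$. By uniqueness, $\nabla\psi$ is the center-outward quantile function of $f$.

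Its contour $\mathtt C(q)$ contains the set obtained by rotating $\gamma_q$ about the first axis, and $\gamma_q$ stays away from that axis. Cylindrical coordinates give (ii). For $d=2$, (i) is already proved. For $d\ge3$, apply Eilenberg's inequality (Federer, 1969, 2.10.25) to the map $x\mapsto x'/|x'|$, which is Lipschitz on the rotated set. It gives $\mathcal H^{d-1}(\mathtt C(q))\ge c\,\mathcal H^1(\gamma_q)$, and hence (i). ∎

**Proof of Corollary 1.** The equality is the coarea formula, which applies by Proposition 1 and (F5). Jensen's inequality and Theorem 1(i) give
$$
\exp\Big\{\frac c{|I|}\int_I\mathcal H^{d-1}(\mathtt C(p))\,dp\Big\}\le\frac C{|I|}.
$$
Taking logarithms proves the bound. ∎

**Proof of Corollary 2.** The tubes lie in a fixed bounded set, on which $f$ is bounded. Theorem 1 therefore gives $\mathrm P(\mathtt C(p)^{(r)})\le Cr\log(1/r)$.

(i) If exactly one of $\mathbf X,\mathbf X'$ lies in $\mathbb C(p)$, the segment between them meets $\mathtt C(p)$. So $\mathbf X\in\mathtt C(p)^{(r)}$, which proves the bound. For the distribution in Theorem 2 and small $r$, the part of $\mathtt C(p)^{(r/2)}$ on one side of the contour has probability at least $cr\log(1/r)$. Move each point of that part to the other side by at most $r$, and leave all other points fixed. This changes the coverage by that probability.

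(ii) Let $\operatorname{dist}(x,\mathtt C(p))>r$. For $0\le s\le1$, put
$$
g_s=(1-s)\psi+s\widehat\psi-\langle x,\cdot\rangle .
$$
On $\partial B_p$, every subgradient of $(1-s)\psi+s\widehat\psi$ is within $r$ of $\mathtt C(p)$. So no global minimizer of $g_s$ lies on $\partial B_p$.

The set of $s$ for which $g_s$ has a global minimizer in $\overline B_p$ is closed. It is also open. Indeed, for such an $s$, the values on $\partial B_p$ strictly exceed the minimum, and this persists for nearby $s$. The set is therefore empty or all of $[0,1]$. Comparing $s=0$ with $s=1$ shows that $x$ belongs to both $\mathbb C(p)$ and $\widehat{\mathbb C}(p)$, or to neither. Hence $\widehat{\mathbb C}(p)\triangle\mathbb C(p)\subset\mathtt C(p)^{(r)}$. ∎

## References

Caffarelli, L. A. (1990). A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. *Ann. of Math.* 131, 129–134.

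Caffarelli, L. A. (1991). Some regularity properties of solutions of Monge Ampère equation. *Comm. Pure Appl. Math.* 44, 965–969.

Chen, S., Q.-R. Li, Y. Li, J. Liu, and X. Wu (2026). Hausdorff dimension of the singular set in optimal transport. arXiv:2610.28228.

Chern, S. S., H. I. Levine, and L. Nirenberg (1969). Intrinsic norms on a complex manifold. In *Global Analysis (Papers in Honor of K. Kodaira)*, 119–139.

Chernozhukov, V., A. Galichon, M. Hallin, and M. Henry (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45, 223–256.

De Philippis, G. and A. Figalli (2013). $W^{2,1}$ regularity for solutions of the Monge–Ampère equation. *Invent. Math.* 192, 55–69.

De Philippis, G., A. Figalli, and O. Savin (2013). A note on interior $W^{2,1+\varepsilon}$ estimates for the Monge–Ampère equation. *Math. Ann.* 357, 11–22.

Federer, H. (1969). *Geometric Measure Theory.* Springer.

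Figalli, A. (2017). *The Monge–Ampère Equation and Its Applications.* European Mathematical Society.

Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. *Nonlinear Anal.* 177, 413–421.

Garnett, J. B. (1981). *Bounded Analytic Functions.* Academic Press.

Gruber, P. M. and H. Sorger (1989). Shadow boundaries of typical convex bodies. Measure properties. *Mathematika* 36, 142–152.

Gutiérrez, C. E. and Q. Huang (2000). Geometric properties of the sections of solutions to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* 352, 4381–4396.

Hallin, M., E. del Barrio, J. Cuesta-Albertos, and C. Matrán (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49, 1139–1165.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.

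Ma, Y., H. Liu, and W. Zhuang (2025). Multidimensional stochastic dominance test based on center-outward quantiles. arXiv:2512.19966.

Malý, J., D. Swanson, and W. P. Ziemer (2003). The co-area formula for Sobolev mappings. *Trans. Amer. Math. Soc.* 355, 477–492.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.

Mooney, C. (2015). Partial regularity for singular solutions to the Monge–Ampère equation. *Comm. Pure Appl. Math.* 68, 1066–1084.

Schmidt, T. (2013). $W^{2,1+\varepsilon}$ estimates for the Monge–Ampère equation. *Adv. Math.* 240, 672–689.

Steenaerts, P. (1985). Mittlere Schattengrenzenlänge konvexer Körper. *Results Math.* 8, 54–77.

Wang, Q. and W. Li (2026). A singular Monge–Ampère equation and the center-outward median. arXiv:2612.45031.

Wang, X.-J. (1995). Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123, 841–845.
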